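\documentclass[letter, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}
\let\labelindent\relax
\usepackage{enumitem}
\setenumerate{label=\roman*), ref=(\roman*)}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\sat}{\mathrm{sat}}

\title{\LARGE \bf Gain Windows of Recursive Neighbor Pruning:\\ When Can Saturated Opinion Dynamics Split a Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

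\begin{document}
\maketitle

\begin{abstract}
Recursive Neighbor Pruning (RNP) detects communities by letting agents exchange amplified and clipped opinions, and then deleting the links along which they disagree. The known guarantees suggest that each network has a critical amplification, or gain, above which it can be split. We ask whether this is true, and find that it is not: a network of twelve agents has a stable split only for gains between three and six. We then determine which sets of gains can occur, for a linear amplification followed by clipping and for steps small enough to exclude oscillations. For every connected network, the gains at which a run can end with a lasting disagreement form a finite union of intervals. Each finite endpoint is an algebraic number whose conjugates all lie outside the closed unit disc. Conversely, every finite union of closed intervals with such endpoints comes from an undirected, unweighted network. On this network, a single run from random opinions cuts a link with probability as close to one as desired at all the prescribed gains, and reaches consensus almost surely at every other gain. A network can thus gain and lose the ability to split any number of times, or split only at the gain $\sqrt2$, but no window starts or ends at the golden ratio.
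\end{abstract}

\section{Introduction}\label{sec:intro}

A network of agents can discover its own communities by disagreeing. In Recursive Neighbor Pruning (RNP), introduced by Couthures et al.~\cite{rnp,rnplong}, each agent displays its opinion multiplied by a gain $K$ and clipped to $[-1,1]$, and follows the average of what its neighbors display. Links between agents that end up with opposite signs are deleted. The gain is the main design parameter, and two results of~\cite{rnp} guide its choice. Below a spectral threshold, all equilibria are consensus states. Above a confinement threshold, a group whose members each have most of their neighbors inside the group keeps its opinion against any opposition.

Both conditions are monotone in $K$, and the experiments of~\cite{rnp} favor large gains. One therefore expects a true threshold somewhere between the two. This raises a question that, to our knowledge, has not been asked. If a network can be split at some gain, can it be split at every larger gain? If not, what can the set of suitable gains look like?

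There is a simple reason for doubt. Two opposed groups may be separated by an undecided agent, whose weak action shields each from the other. A larger gain makes the groups firmer, but it also makes this agent take sides, which can overturn one group. We show that the two effects can be balanced almost at will. Apart from the finite number of windows, the only constraint is an arithmetic condition on their endpoints.

\emph{Related work.} Spectral conditions for the existence of polarized equilibria are given in~\cite{fontan,clustering,rnp}, and such equilibria are used to detect communities in~\cite{xing}. An example in~\cite{clustering}, with a smooth action on a path of five agents, shows that they may become stable only well above the spectral threshold. Non-monotone behavior is known in neighboring models. Bronski et al.~\cite{bronski} design double-well potentials for which the \emph{number} of stable states is not monotone in the coupling. On infinite lattices, the pinning of fronts can vanish for special nonlinearities and parameters~\cite{elmer,hps}, and on infinite trees a change of coupling can reverse a front~\cite{trees}. These works do not classify the parameter sets on which stable disagreement \emph{exists}. We do so for one fixed nonlinearity and all finite simple graphs. The form of the answer recalls Lind's description of the spectral radii of primitive integer matrices~\cite{lind}, and the numbers that appear are familiar from the study of polynomials with a dominant coefficient~\cite{dubickas,akiyama}.

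\emph{Contributions.} For the clipped linear action and step sizes $h<2/(K+1)$, we prove the following. (i) The splitting gains of a connected graph form a finite union of intervals, whose finite endpoints are algebraic numbers with all conjugates outside the closed unit disc. (ii) Every closed set of this kind is realized exactly, with a cut probability arbitrarily close to one throughout the set. (iii) Consequently, no rational expression in degrees and eigenvalues gives the onset of splitting on all graphs, and no finite list of trial gains detects every graph that can be split. (iv) We solve an example with twelve agents in which raising the gain destroys all stable splits.

\emph{Notation.} We write $\sat(y)=\min(1,\max(-1,y))$ and $\one$ for the all-ones vector. Scalar functions and inequalities apply to vectors entrywise. The spectral radius of $\bm M$ is $\varrho(\bm M)$, and $\bm M_{\Ucal}$ is the principal submatrix indexed by $\Ucal$, with $\varrho(\bm M_\emptyset)=0$. The conjugates of an algebraic number are the complex roots of its minimal polynomial over $\Q$. We call a real algebraic number $a>1$ \emph{expanding} if all its conjugates have modulus greater than $1$. Rationals above $1$, $\sqrt2$ and $\sqrt[3]2$ are expanding, whereas $(1+\sqrt5)/2$ and $1+\sqrt2$ are not.

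\section{Problem Setting and Model}\label{sec:model}

\subsection{Graph and saturated dynamics}

Throughout, $\Gcal$ is a connected, undirected, simple graph on a set $\Vcal$ of $N\ge2$ agents, with adjacency matrix $\bm A$, degrees $d_i$ and degree matrix $\bm D$. The matrix $\bm P=\bm D^{-1}\bm A$ is self-adjoint for $\langle\bm x,\bm y\rangle=\bm x^\top\bm D\bm y$, whose norm we denote by $\|\cdot\|$. Its eigenvalues are $-1\le\lambda_1\le\dots\le\lambda_{N-1}<\lambda_N=1$. For a gain $K>1$, the opinions $\bm x(t)\in[-1,1]^N$ and the actions $\bm y(t)=\sat(K\bm x(t))$ evolve by
\begin{equation}\label{eq:dyn}
\bm x(t+1)=(1-h)\bm x(t)+h\bm P\bm y(t).
\end{equation}

\begin{assumption}\label{ass:h}
The step $h=h(K)$ is any function of the gain such that $0<h<2/(K+1)$.
\end{assumption}

This assumption is in force in all statements, and it implies $h<1$. With a larger step $h\le1$, even two linked agents can oscillate forever between the states $\pm\frac{h}{2-h}(1,-1)$.

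We use one result of~\cite[Prop.~1(i)]{rnp}:
\begin{equation}\label{eq:spectral}
K\lambda_{N-1}<1\ \Longrightarrow\ \text{the equilibria are }\bm0,\ \one,\ -\one.
\end{equation}

\subsection{Splitting gains}

A round of RNP draws $\bm x(0)$ uniformly in $[-1,1]^N$, runs~\eqref{eq:dyn} for $T$ steps, and cuts the edges $(i,j)$ with $y_i(T)y_j(T)<0$. Let $p_T(\Gcal,K)$ be the probability that some edge is cut. The \emph{splitting set} of $\Gcal$ is
\[
\Scal(\Gcal)=\Big\{K>1\ \Big|\ \limsup_{T\to\infty}p_T(\Gcal,K)>0\Big\}.
\]
If $K\notin\Scal(\Gcal)$, then RNP with any fixed number of retries returns a single community with probability tending to one as $T\to\infty$.

For an equilibrium $\bm x$, let $\Ucal=\{i\mid|Kx_i|<1\}$ be its set of unsaturated agents. We call $\bm x$ a \emph{stable split} if $\bm x\ne\pm\one$, no agent has $|Kx_i|=1$, and $K\varrho(\bm P_\Ucal)<1$. This notion does not involve $h$.

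A stable split has entries of both signs. Indeed, at an equilibrium $\bm x\ge\bm0$, the sum $\sum_id_i(y_i-x_i)$ vanishes and has nonnegative terms. Thus $\bm x=\bm y=\bm P\bm x$, so $\bm x\in\{\bm0,\one\}$, and $\bm0$ is excluded since $K\varrho(\bm P)>1$. The case $\bm x\le\bm0$ is symmetric.

\section{Constraints on the Splitting Gains}\label{sec:necessary}

\subsection{Outcome of a round}

We first adapt two standard tools: the energy function of symmetric neural networks~\cite{marcus,wang}, and the comparison of ordered trajectories in monotone systems~\cite{hirsch}.

\begin{proposition}[Settling]\label{prop:settle}
Let $K>1$.
\begin{enumerate}
\item\label{it:limit} Every limit point of a trajectory is an equilibrium. If there are finitely many equilibria, every trajectory converges.
\item\label{it:null} If $\Ucal\subseteq\Vcal$ and $K\varrho(\bm P_\Ucal)>1$, the event that $|Kx_i(t)|\le1$ for all $i\in\Ucal$ and all large $t$ has probability zero.
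\item\label{it:signs} Almost surely, a round cuts an edge if and only if $\bm x(T)$ has entries of both signs.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{it:limit} Let $E(\bm y)=\frac12\langle\bm y,\bm y/K-\bm P\bm y\rangle$. Denote the next state by a superscript $+$ and increments by $\Delta$. Since $\sat$ is the projection onto $[-1,1]$,
\[
\langle\Delta\bm y,K\bm x^+-\bm y^+\rangle\ge0,\qquad
\langle\Delta\bm y,K\Delta\bm x\rangle\ge\|\Delta\bm y\|^2.
\]
Together with $\bm P\bm y=\bm x^++(1/h-1)\Delta\bm x$, this gives $\langle\Delta\bm y,\bm y/K-\bm P\bm y\rangle\le-\|\Delta\bm y\|^2/(hK)$. As $\lambda_1\ge-1$,
\[
E(\bm y^+)-E(\bm y)\le-\frac1K\Big(\frac1h-\frac{K+1}2\Big)\|\Delta\bm y\|^2 .
\]
The energy is bounded, so $\Delta\bm y(t)\to\bm0$. The relation $\Delta\bm x(t+1)=(1-h)\Delta\bm x(t)+h\bm P\Delta\bm y(t)$ then yields $\Delta\bm x(t)\to\bm0$, which implies both claims.

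\ref{it:null} Take two initial states that differ by a positive multiple of $\one$. The difference $\bm z(t)$ of their trajectories satisfies $\bm z(t+1)\ge(1-h)\bm z(t)$, so its entries remain positive. If both trajectories belong to the event, then for large $t$
\[
\bm z_\Ucal(t+1)\ge\big((1-h)\bm I+hK\bm P_\Ucal\big)\bm z_\Ucal(t).
\]
Multiplying by a nonnegative left Perron vector of $\bm P_\Ucal$ shows that $\bm z(t)$ is unbounded, which is impossible. The event is thus a Borel set that meets each line parallel to $\one$ at most once. By Fubini's theorem it has measure zero.

\ref{it:signs} Along such a line, $x_i(T)$ is strictly increasing. Hence, almost surely, no opinion vanishes at time $T$, and the claim follows because $\Gcal$ is connected.
\end{proof}

\subsection{An arithmetic obstruction}

The obstruction comes from letting the gain be complex. Averaging with a gain of modulus less than one can never bring an agent to the edge of saturation, and this fact passes to all conjugates of a critical gain.

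\begin{proposition}[Critical gains]\label{prop:critical}
There is a finite set $\Zcal$ of expanding numbers, depending only on $\Gcal$, with the following properties. On each connected component of $(1,\infty)\setminus\Zcal$, a stable split exists either at every gain or at none. Moreover, a gain $K\notin\Zcal$ belongs to $\Scal(\Gcal)$ if and only if a stable split exists at $K$.
\end{proposition}

\begin{proof}
For a pattern $\bm\sigma\in\{-1,0,1\}^N$, let $\Ucal=\{i\mid\sigma_i=0\}$ and $\Gamma^\sigma(z)=\det(\bm I-z\bm P_\Ucal)$. When $\Gamma^\sigma(z)\ne0$, the system
\[
y_i=\sigma_i\ \ (i\notin\Ucal),\qquad y_i=z(\bm P\bm y)_i\ \ (i\in\Ucal)
\]
has a unique solution $\bm y^\sigma(z)$. Set $\bm\mu^\sigma(z)=z\bm P\bm y^\sigma(z)$. By Cramer's rule,
\begin{equation}\label{eq:polys}
\Gamma^\sigma(z)\quad\text{and}\quad\Gamma^\sigma(z)\big(1\pm\mu_i^\sigma(z)\big),\quad i\in\Vcal,
\end{equation}
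are polynomials with rational coefficients. For $|z|<1$, we have $\Gamma^\sigma(z)\ne0$, and considering an entry of largest modulus gives $\max_i|y_i^\sigma(z)|\le1$. Hence $|\mu_i^\sigma(z)|<1$, and no polynomial in~\eqref{eq:polys} vanishes in the open unit disc.

Let $\Zcal$ be the finite set of their zeros in $(1,\infty)$, over all patterns. The minimal polynomial $q$ of any $a\in\Zcal$ has no root in the open unit disc. Suppose it had a root $z$ with $|z|=1$. Then $1/z=\bar z$ would be a root too, so $q$ would divide its reciprocal polynomial. This would give $q(1/a)=0$, a contradiction. Hence $a$ is expanding.

Fix $K\notin\Zcal$. Assign to an equilibrium the pattern with $\sigma_i=y_i$ if $|y_i|=1$ and $\sigma_i=0$ otherwise. Then $\bm y=\bm y^\sigma(K)$ and $K\bm x=\bm\mu^\sigma(K)$. So there are finitely many equilibria, none has $|Kx_i|=1$, and none has $K\varrho(\bm P_\Ucal)=1$, because $\varrho(\bm P_\Ucal)$ is an eigenvalue when $\Ucal\ne\emptyset$. A pattern $\bm\sigma\ne\pm\one$ comes from a stable split exactly when $K\varrho(\bm P_\Ucal)<1$, $|\mu_i^\sigma(K)|<1$ on $\Ucal$, and $\sigma_i\mu_i^\sigma(K)>1$ off $\Ucal$. These conditions can change only at points of $\Zcal$.

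If there is no stable split, every equilibrium other than $\pm\one$ has $K\varrho(\bm P_\Ucal)>1$. By Proposition~\ref{prop:settle}, $\bm x(t)\to\pm\one$ almost surely, so $p_T\to0$. Near a stable split, the dynamics are affine, and each eigenvalue is $1-h$ or $1-h+hK\lambda$ with $\lambda$ an eigenvalue of $\bm P_\Ucal$. All have modulus less than one. The split therefore attracts a set of positive measure, and $\liminf p_T>0$.
\end{proof}

\section{Networks with Prescribed Splitting Gains}\label{sec:construction}

We first reduce the design problem to weighted networks that face one stubborn agent. We then combine two devices: a long line of sites, which confines splitting to an approximate window, and an amplifier, which places an endpoint exactly.

\subsection{Reduction to rooted networks}

A \emph{rooted network} $\Hcal$ has a finite set $\Ical$ of sites and a root $\circ$, whose action is fixed to $1$. It carries rational weights $w_{ij}=w_{ji}\ge0$, loops being allowed, and rational weights $w_{i\circ}\ge0$. Every site must be joined to the root by a path of positive weights. Define on $[-1,1]^\Ical$ the order-preserving map
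\[
F_K(\bm y)_i=\sat\Big(K\,\frac{w_{i\circ}+\sum_jw_{ij}y_j}{w_{i\circ}+\sum_jw_{ij}}\Big).
\]
We call the fraction the \emph{average} seen by $i$, and its denominator the total weight of $i$. The \emph{resistance set} $\Rcal(\Hcal)$ consists of the gains $K>1$ at which $F_K$ has a fixed point other than $\one$. We use four elementary facts.

\begin{enumerate}[label=(R\arabic*),ref=(R\arabic*),wide,nosep]
\item\label{R1} If $\bm y\ne\one$ and $F_K(\bm y)\le\bm y$, then $K\in\Rcal(\Hcal)$. Indeed, the iterates of $\bm y$ decrease to a fixed point.
\item\label{R2} A fixed point $\bm y\ge\bm0$ equals $\one$. Otherwise, some site with minimal value is linked to the root or to a site with a larger value, and $F_K$ increases its value.
\item\label{R3} If disjoint rooted networks are attached to a common root, the resistance set is the union of their resistance sets.
\item\label{R4} For rational $a>1$, a single site with root weight $\xi=(a-1)/(2a)$ and loop weight $1-\xi$ has resistance set $[a,\infty)$. Indeed, the affine function $K((1-\xi)y+\xi)-y$ is positive at $y=1$, so it is nonpositive somewhere in $[-1,1)$ exactly when it is so at $y=-1$. This is the confinement threshold of~\cite{rnp}.
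\end{enumerate}

\begin{proposition}[Removing the root and the weights]\label{prop:lift}
Let $\Rcal(\Hcal)$ be nonempty with infimum $K_0>1$, and let $\varepsilon>0$. There is a connected simple graph $\Gcal$, independent of $h$, such that $p_T(\Gcal,K)\ge1-\varepsilon$ for all $T$ and all $K\in\Rcal(\Hcal)$, while $\bm x(t)\to\pm\one$ almost surely for every other $K>1$.
\end{proposition}

\begin{proof}
Scale the weights to integers, and let $n_0$ be an even integer larger than all of them. Replace each site $i$ by a class $\Vcal_i$ of $n_0$ \emph{inner agents}, and the root by a class $\Vcal_\circ$ of $n_0$ \emph{ports}. Put a $w_{ii}$-regular graph on $\Vcal_i$, and a $w_{ij}$-regular bipartite graph between distinct classes $\Vcal_i$ and $\Vcal_j$, including $j=\circ$. Call the result a module.

Let $p_0=((K_0-1)/(2K_0))^{n_0|\Ical|}$. Take $C\ge1$ disjoint modules, with $2(1-p_0)^C\le\varepsilon$, and let $W$ be their total number of agents. Add a \emph{core} of $M>W$ agents, and make the core and all the ports into one clique. This is $\Gcal$.

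\emph{Choice of $M$.} The matrix $\bm D^{-1/2}\bm A\bm D^{-1/2}$ is symmetric and similar to $\bm P$. Its block on the clique is congruent to $\one\one^\top-\bm I$, so it has one positive eigenvalue. Its block on the inner agents does not depend on $M$, and has spectral radius $\varrho_0<1$ by the Perron--Frobenius theorem. The other nonzero entries are fixed in number and at most $M^{-1/2}$. Weyl's inequality gives $\lambda_{N-1}\le\varrho_0+O(M^{-1/2})$. We can thus fix $M$ so that $K_M=(M+W)/(M-W)$ satisfies $K_M\lambda_{N-1}<1$.

\emph{Gains in $\Rcal(\Hcal)$.} Let $\bm y^*\ne\one$ be a fixed point of $F_K$. In a given module, consider the condition that, for each site $i$, every agent of $\Vcal_i$ has action at most $y_i^*$. For $y_i^*<1$, this means that its opinion is at most $y_i^*/K$. Under the condition, the average action of its neighbors is also at most $y_i^*/K$, whatever the ports do. The condition is therefore preserved by~\eqref{eq:dyn}.

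It holds at $t=0$ if all inner agents of the module start below $-1/K$, which has probability at least $p_0$, independently across modules. By~\ref{R2}, some agent then stays negative forever. The same argument applies with reversed signs. So both signs are present at all times with probability at least $1-\varepsilon$, and Proposition~\ref{prop:settle}-\ref{it:signs} applies.

\emph{Other gains.} We exhibit a set $\Ucal$ with $K\varrho(\bm P_\Ucal)>1$ on which every equilibrium other than $\pm\one$ is unsaturated. If $K<K_M$, the set $\Ucal=\Vcal$ works by~\eqref{eq:spectral}. If $K\ge K_M$, let $\Ucal$ be the core, for which
\[
\varrho(\bm P_\Ucal)\ge\frac{M-1}{M-1+W}>\frac1{K_M}.
\]
At an equilibrium, two core agents satisfy $d_i(x_i-x_j)=y_j-y_i$, which forces $x_i=x_j$. Suppose that their common action is $1$. Each port has an opinion of at least $1/K_M$, hence action $1$. In each module, the vector $\underline{\bm y}$ of the smallest actions in the classes $\Vcal_i$ then satisfies $F_K(\underline{\bm y})\le\underline{\bm y}$. By~\ref{R1} it equals $\one$, so $\bm x=\one$. The action $-1$ is symmetric, which proves the claim on $\Ucal$.

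A trajectory that has $\one$ or $-\one$ as a limit point converges to it. For any other trajectory, all limit points are unsaturated on $\Ucal$, and so is $\bm x(t)$ for large $t$. This has probability zero by Proposition~\ref{prop:settle}-\ref{it:null}.
\end{proof}

\subsection{Fronts on a line}

In nonlocal bistable media, an arbitrarily small bias sets a front in motion~\cite{ermentrout,bates}. We need a discrete version of this principle that is uniform in the gain. The comparison with a cosine arch used below is classical; see, e.g.,~\cite{weinberger}.

Fix integers $\ell\ge r\ge1$, and set
\[
\omega=\frac{\pi}{2\ell},\qquad\theta=\frac1{2r+1}\sum_{|k|\le r}\cos(\omega k).
\]
Note that $\theta\to1$ as $\ell\to\infty$ with $r$ fixed. For $\phi:\Z\to[-1,1]$, let $Q\phi(i)$ be the mean of $\phi$ on $\{i-r,\dots,i+r\}$. For $\bm y\in[-1,1]^n$, put $y_j=1$ for $j\le0$. Let $\bar y_i$ be the mean of $y_{i-r},\dots,y_{i+r}$, where entries of index greater than $n$ are replaced by $y_i$.

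\begin{proposition}[Fronts]\label{prop:front}
Let $\kappa>0$ and $\bm y\in[-1,1]^n$.
\begin{enumerate}
\item\label{it:stand} \emph{Standing:} If $\kappa\theta\ge1$, there is a solution of $\phi=\sat(\kappa Q\phi)$ with $\phi(i)=1$ for $i\le-\ell$ and $\phi(i)=-1$ for $i\ge\ell$.
\item\label{it:sweep} \emph{Sweeping:} Let $0\le p<n$. If $y_i=1$ for $p-r<i\le p$ and $y_i\ge\sat(\kappa(\bar y_i+1/r))$ for $p<i\le n$, then $y_i\ge0$ for $p<i\le n$.
\item\label{it:nucleate} \emph{Nucleation:} Let $\kappa\theta\ge1$, $\zeta>0$ and $\ell\le i_0\le n-\ell-r$. If $y_i\ge\sat(\kappa\bar y_i+\kappa-1+\zeta)$ for $|i-i_0|<\ell$, then $y_{i_0}=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{it:stand} Let $\psi$ be the odd function with $\psi(i)=-\sin(\omega\min(i,\ell))$ for $i\ge0$. For odd $\phi$ and $i\ge0$, the terms of negative index in $Q\phi(i)$ cancel with terms of positive index. So, among odd functions, $Q$ preserves inequalities on $\{i\ge0\}$.

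Comparing $\psi$ with $-\sin(\omega\,\cdot)$ gives $\kappa Q\psi\le\kappa\theta\psi\le\psi$ on $\{0,\dots,\ell\}$. As $Q\psi$ is nonincreasing, $\kappa Q\psi\le\psi$ for all $i\ge0$. Hence $\phi\mapsto\sat(\kappa Q\phi)$ preserves the set of odd $\phi:\Z\to[-1,1]$ with $\phi\le\psi$ on $\{i\ge0\}$. This set is convex, compact and finite-dimensional, and Brouwer's theorem gives the solution.

\ref{it:sweep} Let $\phi_0$ equal $1$ on $\{i\le p\}$ and $-1$ elsewhere, and let $\phi_{t+1}=\sat(\kappa Q\phi_t)$. Each $\phi_t$ is nonincreasing and odd about $p+1/2$, hence nonnegative on $\{i\le p\}$. We claim that
\[
y_i\ge\phi_t(i-t)\qquad\text{for }p-r<i\le n.
\]
This is clear for $t=0$, and for $i\le p$ at any $t$. If it holds at $t$, then for $i>p$
\[
\bar y_i\ge Q\phi_t(i-t)\ge Q\phi_t(i-t-1)-\frac{2}{2r+1}.
\]
For the entries beyond $n$, the first inequality uses that $\phi_t$ is nonincreasing. The hypothesis now gives the claim at $t+1$. Taking $t=n$ concludes.

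\ref{it:nucleate} Let $z_i=y_i+1$ and $\chi_i=\cos(\omega(i-i_0))$. For $|i-i_0|<\ell$, we have $z_i\ge\min(2,\kappa\bar z_i+\zeta)$, where $\bar z_i=\bar y_i+1$. Let $c$ be the minimum of $z_i/\chi_i$ over these sites. Since $\chi_j\le0$ for $\ell\le|j-i_0|\le2\ell$, the bound $z_j\ge c\chi_j$ holds throughout their averaging windows. If $c<2$, a minimizing site satisfies
\[
c\chi_i=z_i\ge\kappa\theta c\chi_i+\zeta>c\chi_i,
\]
which is absurd. Hence $z_{i_0}\ge c\ge2$.
\end{proof}

\subsection{An exact amplifier}

For $0<\delta<1/2$ and inputs $b_1,\dots,b_m$, consider the linear system
\begin{equation}\label{eq:chain}
u_k=K\big((1-2\delta)u_{k+1}+\delta u_{k-1}+\delta b_k\big),\quad1\le k\le m,
\end{equation}
with $u_0=-1$ and $u_{m+1}=0$. Let $\bm B$ be the $m\times m$ matrix with $1-2\delta$ on the superdiagonal, $\delta$ on the subdiagonal and zeros elsewhere. A diagonal similarity makes $\bm B$ symmetric and shows that $\varrho(\bm B)<2\sqrt\delta$. When $K\varrho(\bm B)<1$, the system has a unique solution $\bm u^*(K)$. The next result is the only step of the construction that uses the condition on conjugates.

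\begin{proposition}[Amplifier]\label{prop:amp}
Let $a$ be expanding, and let $f\in\Q[z,1/z]$ satisfy $|f(a)|<1$. There are an integer $m$ and rationals $\delta\in(0,1/16]$ and $b_1,\dots,b_m\in[-1,1]$ such that $\max(a,2)\varrho(\bm B)<1$, $|u_k^*(a)|<1$ for $1\le k\le m$, and
\[
u_1^*(K)=f(K)+O\big(|K-a|^3\big)\qquad\text{as }K\to a.
\]
\end{proposition}

\begin{proof}
Let $q$ be the minimal polynomial of $a$, and let $R>1$ be smaller than the moduli of all its roots. Choose a rational $\delta>0$ such that
\[
2\max(a,2)\sqrt\delta\le1,\qquad\vartheta:=\frac{1/R+\delta}{1-2\delta}<1.
\]
We solve~\eqref{eq:chain} starting from the desired output. Define Laurent polynomials by $v_0=-1$, $v_1=f$ and
\[
v_{k+1}=\frac{v_k/z-\delta v_{k-1}-\delta b_k}{1-2\delta}.
\]
Let $v_k^0$ be the sequence obtained with zero inputs. For $|z|\ge R$, we have $|v_{k+1}^0|\le\vartheta\max(|v_k^0|,|v_{k-1}^0|)$. Thus $|v_k^0(a)|\le\max(|f(a)|,\vartheta)<1$ for $k\ge1$. Moreover, $v_k^0\to0$ locally uniformly on $\{|z|>R\}$, together with its derivatives.

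The quotient $\mathcal Q=\Q[z,1/z]/(q^3)$ has dimension $\nu=3\deg q$ over $\Q$. In any fixed basis, the coordinates of an element are linear functions of its values and its first two derivatives at the roots of $q$. Hence the coordinates of $v_k^0$ tend to zero.

An input $b_k$ adds $b_k\Lambda_j$ to $v_{k+1+j}$ for each $j\ge0$, where $\Lambda_j$ is a rational polynomial in $1/z$ of degree exactly $j$ that does not depend on $k$. Since $z$ is invertible in $\mathcal Q$, the elements $\Lambda_0,\dots,\Lambda_{\nu-1}$ form a basis. For $m>\nu$, we can therefore choose the last $\nu$ inputs in $\Q$, the others being zero, so that
\[
v_{m+1}=v_{m+1}^0+\sum_{j=0}^{\nu-1}b_{m-j}\Lambda_j\equiv0\pmod{q^3}.
\]
These inputs tend to zero as $m\to\infty$. For large $m$, we get $|b_k|\le1$ and $|v_k(a)|<1$ for $1\le k\le m$.

The values $v_k(K)$ solve~\eqref{eq:chain}, except that the boundary value $v_{m+1}(K)$ is $O(|K-a|^3)$ instead of zero. As $\bm I-a\bm B$ is invertible, $u_k^*(K)=v_k(K)+O(|K-a|^3)$.
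\end{proof}

\subsection{Building one window}

\begin{proposition}[Windows]\label{prop:window}
Let $J$ be a bounded open interval with $\inf J>1$, and let $I\subset J$ be a compact interval.
\begin{enumerate}
\item\label{it:rough} Some rooted network satisfies $I\subseteq\Rcal(\Hcal)\subseteq J$.
\item\label{it:exact} Let $a$ be expanding, with minimal polynomial $q$. Let $\varphi\in\{q,-q,q^2\}$ and $\Omega=\{K\mid\varphi(K)\le0\}$. If $J$ is a small enough neighborhood of $a$, some rooted network satisfies
\[
I\cap\Omega\subseteq\Rcal(\Hcal)\subseteq J\cap\Omega.
\]
\end{enumerate}
\end{proposition}

The network is a line attached to the root at its left end and divided into three consecutive sections. The \emph{gate} stops the invading front when $K\in I$ and lets it pass when $K\notin J$. The \emph{trigger} flips by itself when $K\in J\setminus\Omega$. The long \emph{reservoir} supplies, as long as it is not invaded, the reference value $-1$ that the other parts need.

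\begin{proof}
We prove~\ref{it:exact}, and indicate the changes for~\ref{it:rough} at the end.

\emph{Step 1: parameters.} Choose a rational $\beta\in(0,1)$ such that
\[
\tau(K)=\frac{1-\beta-1/K}{\beta}
\]
satisfies $1/4<\tau(a)<1$. Apply Proposition~\ref{prop:amp} to $f=(8\tau-5)/3+\varphi$. Since $\varphi$ vanishes at $a$ to order one or two, we can take $J$ so small that, for all $K\in J$, we have $\tau(K)\ge1/4$, $K\varrho(\bm B)<1$, $|u_k^*(K)|<1$ for $1\le k\le m$, and
\begin{equation}\label{eq:trigger}
\frac{5+3u_1^*(K)}8\le\tau(K)\iff K\in\Omega.
\end{equation}
Write $\kappa=K(1-\beta)$. Then $\kappa-1=K\beta\tau(K)\ge\beta/4$ on $J$.

Next, take a continuous piecewise linear function $g$ on $[0,\infty)$ that vanishes at $0$, is eventually constant, is negative on $I$, and is positive on $[1,\infty)\setminus J$. Choose it with rational slopes and rational breakpoints $k_j>1$. It is a rational linear combination of the functions $\min(K/k_j,1)$. After multiplying $g$ by a positive constant, we may thus write
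\[
g(K)=\sum_jc_j\,\sat(K\alpha_j),\qquad\sum_jc_j=1,
\]
with rational $c_j>0$ and $0<|\alpha_j|<1$. Choose a rational $\gamma\in(0,1/4]$ such that $g\le-\gamma$ on $I$, $g\ge2\gamma$ on $[1,\infty)\setminus J$, and $1+\alpha_j\ge4\gamma$ for all $j$. Set $\eta=\gamma\min_j|\alpha_j|/2$.

Finally, fix an integer $r\ge1/(\beta\gamma)$, then $\ell\ge r$ such that $\kappa\theta\ge1$ on $J$, and let $L=2\ell+r$.

\emph{Step 2: the network.} The line has sites $1,\dots,n$. Site $i$ gives weight $(1-\beta)/(2r+1)$ to each position in $\{i-r,\dots,i+r\}$. Positions $j\le0$ stand for the root, and positions $j>n$ for a loop at $i$. The gate consists of the first $L$ sites, the trigger of the next $L$, and the reservoir of the rest.

The other sites are a \emph{hub}, one \emph{mediator} for each $j$, and a \emph{chain} of $m$ sites. We denote their values by $y_{\mathrm H}$, $s_j$ and $u_1,\dots,u_m$. Each line site has further links of total weight $\beta$, so that
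\begin{equation}\label{eq:line}
F_K(\bm y)_i=\sat(\kappa\bar y_i+K\beta e_i),
\end{equation}
where $e_i$ is the average over these links. They are specified by
\[
e_i=\begin{cases}
\sum_jc_js_j&\text{in the gate},\\
(5+3u_1)/8&\text{in the trigger},\\
(5+3y_{\mathrm H})/8&\text{in the reservoir},
\end{cases}
\]
the constant $5/8$ being a link to the root. In particular, $e_i\ge1/4$ outside the gate, in every state.

An \emph{input of level} $b\in[-1,1]$ is a pair of links, to the root and to the hub, in proportions $(1+b)/2$ and $(1-b)/2$. Its value is always at least $b$. It equals $b$ if $y_{\mathrm H}=-1$, and it is at least $(1+b)/2$ if $y_{\mathrm H}\ge0$.

Mediator $j$ has total weight $L\beta c_j/\eta$. Its links to the gate account for a fraction $\eta$, and the remainder is an input of level $\alpha_j$.

Chain site $k$ has total weight
\[
\frac{3\beta L}{8\delta}\Big(\frac{1-2\delta}{\delta}\Big)^{k-1}.
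\]
A fraction $\delta$ goes to site $k-1$, or to the trigger if $k=1$. A fraction $1-2\delta$ goes to site $k+1$, or to an input of level $0$ if $k=m$. The last fraction $\delta$ is an input of level $b_k$. With these total weights, all links are symmetric.

The hub is linked to the reservoir and, through the inputs, to the mediators and the chain. The weights of the inputs do not depend on $n$. We fix $n\ge2L+r$ so large that they make up at most a fraction $\beta/8$ of the total weight of the hub. This completes $\Hcal$.

\emph{Step 3: two estimates.} The average seen by mediator $j$ differs from the value of its input by at most $2\eta\le\gamma|\alpha_j|$. Also, $|\sat((1\pm\gamma)x)-\sat(x)|\le\gamma$ for all real $x$. Hence, for every $K>1$ and every state in which the mediators satisfy their fixed-point equations, the common value $e$ of $e_i$ in the gate obeys
\begin{align}
e&\ge g(K)-\gamma&&\text{always},\label{eq:e1}\\
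e&\le g(K)+\gamma&&\text{if }y_{\mathrm H}=-1,\label{eq:e2}\\
e&\ge\gamma&&\text{if }y_{\mathrm H}\ge0.\label{eq:e3}
\end{align}
Furthermore, at any fixed point,
\begin{equation}\label{eq:hub}
y_i\ge0\ \text{ for }2L-r<i\le n\ \Longrightarrow\ y_{\mathrm H}\ge0.
\end{equation}
Indeed,~\eqref{eq:line} then gives $y_i\ge\beta/4$ in the reservoir, so the hub sees an average of at least $(1-\beta/8)\beta/4-\beta/8>0$.

\emph{Step 4: resistance on $I\cap\Omega$.} Let $\phi$ be the standing front of Proposition~\ref{prop:front}-\ref{it:stand}. Put $y_i=\phi(i-\ell)$ on the line, which agrees with the root for $i\le0$. Put $y_{\mathrm H}=-1$ and $\bm u=\bm u^*(K)$, and give the mediators the values prescribed by their equations. We check that $F_K(\bm y)\le\bm y$.

In the gate, $e\le0$ by~\eqref{eq:e2}, so $F_K(\bm y)_i\le\sat(\kappa\bar y_i)=y_i$. Beyond the gate, $\bar y_i=y_i=-1$, and $e_i\le\tau(K)$ by~\eqref{eq:trigger} and $\tau(K)\ge1/4$. So~\eqref{eq:line} gives $F_K(\bm y)_i=-1$. The hub sees an average of at most $-1+\beta/4<-1/K$. Finally, the equations of the chain reduce to~\eqref{eq:chain}. By~\ref{R1}, $K\in\Rcal(\Hcal)$.

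\emph{Step 5: the gate opens outside $J\cap\Omega$.} Let $K>1$ lie outside $J\cap\Omega$, and consider any fixed point. We show that $e\ge\gamma$. If $K\notin J$, this follows from~\eqref{eq:e1}.

Suppose that $K\in J\setminus\Omega$. Each input is at least its level, and the trigger is at least $-1$. Since $\sat$ is nondecreasing and $1$-Lipschitz, the vector $\bm z=\max(\bm u^*(K)-\bm u,\bm0)$ satisfies $\bm z\le K\bm B\bm z$. Iterating this inequality gives $\bm z=\bm0$. By~\eqref{eq:trigger}, the common value of $e_i$ in the trigger exceeds $\tau(K)$.

Proposition~\ref{prop:front}-\ref{it:nucleate}, with $\zeta=K\beta(e_i-\tau(K))$, now gives $y_i=1$ for $L+\ell<i\le L+\ell+r$. To the right of these sites, $\beta e_i\ge\beta\gamma\ge1/r$. So Proposition~\ref{prop:front}-\ref{it:sweep} applies with $p=L+\ell+r$, and these sites are nonnegative. Then~\eqref{eq:hub} and~\eqref{eq:e3} give $e\ge\gamma$.

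\emph{Step 6: an open gate forces consensus.} Now $e_i\ge\gamma$ along the whole line. Proposition~\ref{prop:front}-\ref{it:sweep}, with $p=0$, shows that the line is nonnegative. By~\eqref{eq:hub}, so is the hub, and hence so are the inputs and the mediators.

It remains to treat the chain. If $K<2$, the vector $\bm z=\max(-\bm u,\bm0)$ satisfies $\bm z\le K\bm B\bm z$, so it vanishes. If $K\ge2$, denote by $u_{m+1}\ge1/2$ the value of the input of level $0$. Whenever $u_{k+1}\ge1/2$, we have
\[
u_k\ge\sat\Big(K\Big(\frac{1-2\delta}2-\delta\Big)\Big)\ge1-4\delta\ge\frac12,
\]
so the chain is positive by downward induction. In both cases the fixed point is nonnegative, and it equals $\one$ by~\ref{R2}. This proves~\ref{it:exact}.

For~\ref{it:rough}, choose a rational $\beta\in(0,1)$ so small that $\tau\ge1/4$ on $J$. Omit the chain, and treat the trigger sites as reservoir sites. The same steps apply with $\Omega=(1,\infty)$, and with $L-r$ in place of $2L-r$ in~\eqref{eq:hub}.
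\end{proof}

\subsection{Characterization of the splitting sets}

\begin{theorem}[Gain windows]\label{thm:main}
Let Assumption~\ref{ass:h} hold.
\begin{enumerate}
\item\label{it:nec} For every connected simple graph $\Gcal$, the set $\Scal(\Gcal)$ is a finite union of intervals, possibly reduced to points, whose finite endpoints are expanding.
\item\label{it:suf} Let $S$ be a finite union of intervals $[a,b]$ and $[a,\infty)$, with $a\le b$ expanding, and let $\varepsilon>0$. There is a connected simple graph $\Gcal$, independent of $h$, such that $p_T(\Gcal,K)\ge1-\varepsilon$ for all $T$ and all $K\in S$, while $\bm x(t)\to\pm\one$ almost surely for every other $K>1$. In particular, $\Scal(\Gcal)=S$.
\end{enumerate}
Thus the closures of splitting sets are exactly the sets $S$ of~\ref{it:suf}.
\end{theorem}

\begin{proof}
\ref{it:nec} By Proposition~\ref{prop:critical}, $\Scal(\Gcal)$ is a union of points of $\Zcal$ and of components of $(1,\infty)\setminus\Zcal$. The component adjacent to $1$ is excluded by~\eqref{eq:spectral}.

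\ref{it:suf} If $S$ is empty, a single edge works by~\eqref{eq:spectral} and Proposition~\ref{prop:settle}. Otherwise, by Proposition~\ref{prop:lift} and~\ref{R3}, it suffices to write each interval of $S$ as a finite union of resistance sets.

An expanding number $a$ is a simple root of its minimal polynomial $q$. In Proposition~\ref{prop:window}-\ref{it:exact}, let $I$ be a neighborhood of $a$. The choice $\varphi=q^2$ gives the resistance set $\{a\}$. The choices $\varphi=\pm q$ give resistance sets that are arbitrarily small one-sided neighborhoods of $a$, on either side, and that contain $a$.

For $[a,b]$ with $a<b$, take such a set to the right of $a$ and another to the left of $b$. Cover the rest by Proposition~\ref{prop:window}-\ref{it:rough} with $J=(a,b)$. For $[a,\infty)$, take such a set to the right of $a$, and add a half-line from~\ref{R4}.
\end{proof}

\subsection{Consequences for RNP}

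\begin{corollary}[Gain selection]\label{cor:rnp}
Let Assumption~\ref{ass:h} hold.
\begin{enumerate}[wide,nosep]
\item\label{it:c1} \emph{Windows:} A splitting set can have any finite number of connected components, and it can equal $\{\sqrt2\}$. No component has the golden ratio as an endpoint.
\item\label{it:c2} \emph{Spectral formulas:} Some graph has $\Scal(\Gcal)=[\sqrt[3]2,\infty)$. Its threshold cannot be obtained from rational numbers and random-walk eigenvalues of finite undirected graphs by finitely many arithmetic operations, minima and maxima.
\item\label{it:c3} \emph{Trial gains:} A set of gains meets every splitting set with nonempty interior if and only if it is dense in $(1,\infty)$.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{it:c1} Apply Theorem~\ref{thm:main}; the golden ratio has the conjugate $(1-\sqrt5)/2$, of modulus less than one. \ref{it:c2} The three conjugates of $\sqrt[3]2$ have the same modulus, so the graph exists. Random-walk eigenvalues are roots of rational polynomials with only real roots. The algebraic numbers with only real conjugates form a field, which does not contain $\sqrt[3]2$. \ref{it:c3} A dense set meets every nonempty open interval of gains. A set that is not dense misses some $[a,b]$ with rational $1<a<b$, and this interval is a splitting set.
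\end{proof}

\section{A Twelve-Agent Example}\label{sec:example}

The graphs of Theorem~\ref{thm:main} are large, but bounded windows already occur on small ones. Take five layers of sizes $1,4,1,5,1$, and join every two agents in consecutive layers.

\begin{proposition}[A bounded window]\label{prop:example}
This graph has a stable split if and only if $3<K<6$.
\end{proposition}

\begin{proof}
At an equilibrium, agents of the same layer share the same opinion, since they have the same neighbors. Let $y_1,\dots,y_5$ be the actions of the layers. The distinct eigenvalues of $\bm P$ are $0$, $\pm1/\sqrt2$ and $\pm1$, so by~\eqref{eq:spectral} we may assume $K\ge\sqrt2$.

The groups of layers $\{1,2\}$, $\{4,5\}$ and $\{2,3,4\}$ each have spectral radius $1/\sqrt2$. In a stable split, each of them thus contains a saturated layer. Since $y_1=\sat(Ky_2)$ and $y_5=\sat(Ky_4)$, both end layers are saturated. If they had the same sign, all layers would. Up to a global sign, we thus have $y_1=-1$, $y_5=1$, $Ky_2<-1$ and $Ky_4>1$, with
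\[
y_2=-\sat\frac{K(1-y_3)}2,\qquad y_4=\sat\frac{K(1+y_3)}2.
\]
It follows that $|y_3|<1$ and $9y_3=K(4y_2+5y_4)$. One of the layers $2$ and $4$ is saturated, so $K\ge|y_2|+|y_4|>1+1/K$, and $K>8/5$.

If only layer $2$ is saturated among these two, then $y_3<0$, and stability requires $5K^2<18$. But the equations give $(18-5K^2)y_3=K(5K-8)>0$, a contradiction.

If only layer $4$ is, stability requires $2K^2<9$, and the equations give $(9-2K^2)(1-y_3)=9-5K$. Hence $8/5<K<9/5$ and
\[
K|y_2|=\frac{K^2(9-5K)}{2(9-2K^2)}<\frac{3.24}{5.04}<1,
\]
again a contradiction.

So the actions are $(-1,-1,K/9,1,1)$. They define a stable split exactly when $K(1-K/9)/2>1$, that is, when $3<K<6$.
\end{proof}

By Proposition~\ref{prop:critical}, the splitting set differs from $(3,6)$ by at most finitely many points. The central agent is the undecided agent of Section~\ref{sec:intro}. Its bias of $1/9$ is amplified until, at $K=6$, it overturns the smaller side. Of the three gains $2$, $4$ and $8$ benchmarked in~\cite{rnp}, only the middle one admits a stable split here.

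\section{Limitations and Discussion}\label{sec:limits}

\emph{Size and typical graphs.} Theorem~\ref{thm:main} describes what is possible over all graphs, and we have not optimized the size of the construction. It does not contradict the good performance of large gains on the benchmarks of~\cite{rnp}. The largest number of windows on $N$ agents remains to be determined.

\emph{Step size.} Assumption~\ref{ass:h} excludes the pair $h=0.5$, $K=4$ used for those benchmarks. Beyond $h<1$, it serves only to prove Proposition~\ref{prop:settle}-\ref{it:limit}. For any $h\in(0,1)$, our graphs still have $p_T\ge1-\varepsilon$ on $S$, and outside $S$ almost every convergent trajectory tends to $\pm\one$. Oscillating trajectories may produce further cuts.

\emph{Scope.} We determine whether RNP cuts, not which partition it finally returns. We characterize splitting sets up to their endpoints, and we do not decide which of them can fail to be closed. The arithmetic condition relies on the piecewise linear action, and we make no claim for smooth sigmoids.

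\section{Conclusion}\label{sec:conclusion}

The ability of Recursive Neighbor Pruning to split a network is not governed by a single threshold. For the clipped linear action and steps $h<2/(K+1)$, the splitting gains form finitely many windows whose finite endpoints are expanding algebraic numbers, and every finite union of closed windows of this kind occurs on a simple graph. A failure to split at one gain therefore implies no failure at smaller or larger gains, which any general rule for adapting the gain must take into account.

\end{document}
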